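\documentclass[onecolumn,prb,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{Tr}\,}
\def\bR{\mathbf{R}}
\def\bP{\mathbf{P}}
\def\one{\mathbf{1}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\E{\mathbb{E}}

\begin{document}

\title{Glassy criticality in the volume-law corrections to the mutual
information of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the glass transition of the zero-field Gaussian
Sherrington-Kirkpatrick model appears in the corrections to the volume law of
the disorder-averaged entropy of a fraction $\omega\in(0,1)$ of the $N$ spins.
For R\'enyi index $n=2$ and every $\omega$, and for integer $n\ge3$ and
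$\omega\ge1/3$, we locate the transition of the $n$-sheet booklet and find its
free energy up to a bounded error, in the paramagnetic phase and on the
critical line. On this line the susceptibility has order $N^{1/3}$ and the
R\'enyi entropy has the correction $\log N/(12(n-1))$, independently of
$\omega$. For every integer $n\ge2$ and every $\omega$, the R\'enyi mutual
information has the opposite correction at inverse temperature $\beta=1/n$. The
Shannon mutual information behaves differently. For $0<\beta\le1$ its correction
is an explicit multiple of the spin-glass susceptibility, plus a logarithm and a
bounded term. Divided by $N^{1/3}$, the correction tends to zero for $\beta<1$,
to a positive constant at $\beta=1$, and to infinity for $\beta$ slightly
above $1$. The rescaled curves for well separated sizes therefore cross near the
critical point. The main tool is an inequality that closes the cavity equations
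at criticality without random matrix theory.
\end{abstract}

\maketitle

\section{Introduction}

Mutual information can locate a phase transition without any knowledge of the
order parameter. In short-range models the R\'enyi mutual information per unit
of boundary, plotted for several system sizes, crosses at the critical
point~\cite{iaconis}. In the mean-field ferromagnet the Shannon mutual
information diverges there logarithmically~\cite{wilms}. A test of this kind is
especially attractive for spin glasses, whose order cannot be read off a single
configuration.

The basic example is the Sherrington-Kirkpatrick (S-K) model~\cite{sk}. Its
Gibbs measure on $\{\pm1\}^N$ is $e^{\beta H(\sigma)}/Z(\beta)$, where
\begin{equation}
H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j
\end{equation}
and the $J_{ij}$ are independent centered Gaussians of variance $1/N$. There is
no external field in this paper. Thermal averages are written
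$\langle\cdot\rangle$ and disorder averages $[\cdot]$. The spin-glass
susceptibility is $\chi_N=N^{-1}[\langle(\sigma^1\cdot\sigma^2)^2\rangle]$, where
$\sigma^1,\sigma^2$ are independent Gibbs samples.

Split the sites into $A=\{1,\dots,N_A\}$ and its complement $B$, and put
$\omega=N_A/N$. If $p_A$ is the marginal of the Gibbs measure on $A$, the
R\'enyi entropy and mutual information are
\begin{equation}
S_n(A)=\frac1{1-n}\log\sum_{\sigma_A}p_A(\sigma_A)^n,\qquad
\cI_n=S_n(A)+S_n(B)-S_n(A\cup B).
\end{equation}
The limit $n\to1$ gives the Shannon quantities $S_1$ and $\cI_1$.

Alba, Inglis and Pollet~\cite{aip} studied these objects by the replica method
and by simulation. They used the booklet, a system of $n$ copies of the model
that share the spins in $A$. They found volume laws, predicted a critical line
$\beta_c(\omega)$ for $n=2$, and saw no crossing in $[\cI_2]/N$. In the
ferromagnet they found logarithmic corrections to the volume law at the critical
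points. They asked whether the glass transition also shows up in such
corrections.

Here we prove that it does. For $n=2$ and all $\omega$, and for $n\ge3$ and
$\omega\ge1/3$, we identify the critical line and show that on it
\begin{equation}
\label{intro1}
[S_n(A)]=Ns_n+\frac{\log N}{12(n-1)}+O(1).
\end{equation}
For the Shannon mutual information at $\beta=1$, and any $0<\omega<1$, we show
that
\begin{equation}
\label{intro2}
[\cI_1]=Ni_1+\kappa\,\chi_N-\tfrac1{12}\log N+O(1).
\end{equation}
The constants $s_n$, $i_1$ and $\kappa>0$ are explicit, and $\chi_N$ has order
$N^{1/3}$. Both formulas extend uniformly into the paramagnetic phase. Once the
volume term is subtracted and the remainder is rescaled, a crossing appears.

The closest earlier results concern a single sheet. Aizenman, Lebowitz and
Ruelle~\cite{alr} computed the correction to the free energy for $\beta<1$.
Parisi, Ritort and Slanina~\cite{prs} predicted the critical corrections.
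Talagrand~\cite{talagrand} and Dey and Kang~\cite{dk} reached the edge of the
critical window. At $\beta=1$, Du and Huang~\cite{dh1} proved that
$\chi_N\asymp N^{1/3}$, together with a central limit theorem for $\log Z$ whose
centering contains $-\frac1{12}\log N$. They then proved that the limit
\begin{equation}
\label{astar}
a_*=\lim_{N\to\infty}N^{-1/3}\chi_N\in(0,\infty)\qquad(\beta=1)
\end{equation}
exists, and expressed it through the Airy point process (Corollary 1.2 of
Ref.~\onlinecite{dh2}). The volume terms in Eqs.~\eqref{intro1}
and~\eqref{intro2} are not new. They follow from the replica calculation of
Ref.~\onlinecite{aip}, and the Shannon one is closely related to random
pinning~\cite{cb} and to matrix estimation with side information~\cite{dam}.

Du and Huang compare the Ising model with the spherical one. A booklet has two
kinds of vector spins and a fluctuating overlap between its sheets, and we take
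a different route. We use the cavity interpolation of
Ref.~\onlinecite{talagrand}. At criticality the linear term of the cavity
equation vanishes. Chatterjee obtained a lower bound on the critical overlap of
one sheet in this setting (Proposition 11.7.6 of Ref.~\onlinecite{talagrand}).
We show that the quadratic term also yields the sharp upper bound, if it is
tested against two particular functions.

Section~\ref{sec-results} defines the booklet and states the theorems.
Section~\ref{sec-moments} contains moment estimates, and
section~\ref{sec-critical} treats the booklet up to and at its transition.
Sections~\ref{sec-renyi} and~\ref{sec-shannon} deal with the R\'enyi and the
Shannon quantities. Section~\ref{sec-concl} lists what remains open. One
concentration estimate is proved in the Appendix.

\section{The booklet and the main results}
\label{sec-results}

\subsection{Configurations and overlaps}

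Fix an integer $n\ge2$. Let $\one=(1,\dots,1)^T\in\mathbb R^n$ and
$e=\one/\sqrt n$. A booklet configuration is $x=(x_i)_{i\le N}$, with
$x_i\in\Sigma_A=\{\pm\one\}$ for $i\in A$ and $x_i\in\Sigma_B=\{\pm1\}^n$ for
$i\in B$. Put $H(x)=\sum_{i<j}J_{ij}\,x_i\cdot x_j$ and
$Z(\omega,n,\beta)=\sum_xe^{\beta H(x)}$. Then
\begin{equation}
\label{SZ}
(n-1)S_n(A)=n\log Z(\beta)-\log Z(\omega,n,\beta),\qquad
Z(1,n,\beta)=Z(n\beta).
\end{equation}
For two configurations $x^a,x^b$, define the overlap matrix and its two parts by
\begin{equation}
\bR_{ab}=\frac1N\sum_ix_i^a(x_i^b)^T,\qquad R_{ab}=e^T\bR_{ab}e,\qquad
\bR^\perp_{ab}=\bR_{ab}-R_{ab}\,ee^T.
\end{equation}
With $\|\cdot\|$ the Frobenius norm, the covariance of the Hamiltonian is
\begin{equation}
\label{cov}
\cC(x^a,x^b)=[H(x^a)H(x^b)]=\tfrac12\big(N\|\bR_{ab}\|^2-n^2\big).
\end{equation}

\subsection{The saddle point and the critical line}

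For $p=(p_{\ell\ell'})_{\ell<\ell'}\in\mathbb R^{n(n-1)/2}$, give a single spin
$\epsilon$ the weight
$\exp(\beta^2\sum_{\ell<\ell'}p_{\ell\ell'}\epsilon_\ell\epsilon_{\ell'})$. Let
$z_A(p)$ and $z_B(p)$ be the total weights of $\Sigma_A$ and $\Sigma_B$, and let
$\mu_{p,i}$ be the resulting probability measure at site $i$. Define
\begin{equation}
f(p)=\frac{n\beta^2}4-\frac{\beta^2}2|p|^2+\omega\log z_A(p)
+(1-\omega)\log z_B(p),\qquad f_n(\omega,\beta)=\max_pf(p).
\end{equation}
We call $(\omega,\beta)\in(0,1]\times(0,\infty)$ \emph{regular} if $f$ has a
unique maximizer $\bar q$ and its Hessian there is negative definite.

At a regular point, symmetry forces all entries of $\bar q$ to have the same
value $q$. Replacing the entries of $p$ by their absolute values cannot decrease
$z_A$ or $z_B$, as one sees by expanding the exponential. Hence $q\ge0$.
Stationarity gives
\begin{equation}
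\label{saddle}
q=\omega+(1-\omega)t,
\end{equation}
where $t\in(0,1)$ is the mean of $\epsilon_1\epsilon_2$ under $\mu_{\bar q,i}$,
$i\in B$. The covariance matrix $\Gamma_i$ of $\mu_{\bar q,i}$ is $\one\one^T$
on $A$ and $\Gamma=(1-t)I+t\one\one^T$ on $B$. In both cases $e$ is the top
eigenvector, with eigenvalue $\gamma_i=n$ on $A$ and
$\gamma_i=\gamma=1+(n-1)t$ on $B$. Set
\begin{equation}
m_j=\omega n^j+(1-\omega)\gamma^j,\qquad \lambda=\beta^2m_2.
\end{equation}

The Hessian of $f$ is at most $-\beta^2+\beta^4(1-\omega)\binom n2$. Thus every
point with $\beta^2(1-\omega)\binom n2<1$ is regular. In this region $q$ is the
only nonnegative solution of Eq.~\eqref{saddle}. By the Griffiths inequalities
$t$ increases with $\beta^2q$, so $\lambda$ is continuous and strictly
increasing in $\beta$. Since $m_2\ge\omega n^2+1-\omega$, the value $\lambda=1$
is reached inside the region whenever
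\begin{equation}
\omega>\omega_n=\frac{n^2-n-2}{3n^2-n-2}.
\end{equation}
Note that $\omega_2=0$ and $\omega_n<1/3$. For $\omega_n<\omega<1$ we write
$\beta_c(\omega)\in(1/n,1)$ for the point where $\lambda=1$.

For $n=2$ all points are regular. Indeed, $f(p)>f(-p)$ for $p>0$, while $f'$ is
concave on $[0,\infty)$ and $f'(0)>0$. The critical line is then
\begin{equation}
\beta_c^2\big\{4\omega+(1-\omega)(1+\tanh\beta_c^2q)^2\big\}=1,
\end{equation}
which is equivalent to the equation predicted in Ref.~\onlinecite{aip}.

\subsection{Statement of the results}

Functions of $\omega$ are always evaluated at the exact ratio $N_A/N$. When we
fix $\omega$ and let $N\to\infty$, we do so along sizes with $N_A/N=\omega$.

\begin{theorem}[The booklet]
\label{thm-book}
Fix an integer $n\ge2$ and a compact set $\mathcal K$ of regular points.
Uniformly over the points of $\mathcal K$ with $\lambda\le1$,
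\begin{align}
\label{bookF}
[\log Z(\omega,n,\beta)]&=Nf_n+\tfrac14\log\big(1-\lambda+N^{-1/3}\big)+O(1),\\
\label{bookchi}
N[\langle\|\bR_{12}\|^2\rangle]&\asymp\big(1-\lambda+N^{-1/3}\big)^{-1}.
\end{align}
If instead $\lambda>1$ on $\mathcal K$, there is $c>0$ such that
$[\log Z(\omega,n,\beta)]\le N(f_n-c)$ on $\mathcal K$ for large $N$.
\end{theorem}

Define $s_n(\omega,\beta)=\{n(\log2+\beta^2/4)-f_n(\omega,\beta)\}/(n-1)$. Here
and for $n=1$ below, put
$i_n(\omega,\beta)=s_n(\omega,\beta)+s_n(1-\omega,\beta)-s_n(1,\beta)$.

\begin{theorem}[R\'enyi]
\label{thm-renyi}
Fix an integer $n\ge2$ and $\beta_0>0$.

(a) For $\omega_n<\omega<1$, uniformly in $\beta_0\le\beta\le\beta_c(\omega)$,
\begin{equation}
\label{Sn}
[S_n(A)]=Ns_n-\frac{\log(1-\lambda+N^{-1/3})}{4(n-1)}+O(1).
\end{equation}
For $\beta$ slightly above $\beta_c(\omega)$, $\liminf N^{-1}[S_n(A)]>s_n$.

(b) For $0<\omega<1$, uniformly in $\beta_0\le\beta\le1/n$,
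\begin{equation}
[\cI_n]=Ni_n+\frac{\log(1-n^2\beta^2+N^{-1/3})}{4(n-1)}+O(1).
\end{equation}
For $\beta$ slightly above $1/n$, $\limsup N^{-1}[\cI_n]<i_n$.
\end{theorem}

For the Shannon case let $z$ be a standard Gaussian and define
\begin{equation}
t_1(y)=\E\tanh^2(y+\sqrt y\,z),\qquad h(y)=\E\log2\cosh(y+\sqrt y\,z)-y.
\end{equation}
These functions satisfy the standard identities
\begin{equation}
\label{immse}
t_1'(y)=\E\big(1-\tanh^2(y+\sqrt y\,z)\big)^2\le1,\qquad
h'(y)=-\tfrac12\big(1-t_1(y)\big).
\end{equation}
If $\beta^2(1-\omega)<1$, the equation $q=\omega+(1-\omega)t_1(\beta^2q)$ is
therefore a contraction. Call its solution $q_1(\omega)$, and set
\begin{align}
s_1(\omega,\beta)&=\log2-\tfrac14\beta^2q_1(2-q_1)-(1-\omega)h(\beta^2q_1),\\
\kappa(\omega,\beta)&=\tfrac12\big\{q_1(\omega)+q_1(1-\omega)-1\big\}.
\end{align}
For $0<\omega<1$ we have $q_1(\omega)>\omega$, so $\kappa>0$.

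\begin{theorem}[Shannon]
\label{thm-shannon}
Fix $0<\omega<1$ and $\beta_0>0$.

(a) Uniformly in $\beta_0\le\beta\le1$,
\begin{align}
[S_1(A)]&=Ns_1+\tfrac12q_1\chi_N+\tfrac14\log\big(1-\beta^2+N^{-1/3}\big)+O(1),\\
[\cI_1]&=Ni_1+\kappa\,\chi_N+\tfrac14\log\big(1-\beta^2+N^{-1/3}\big)+O(1).
\end{align}

(b) There is $\varepsilon=\varepsilon(\omega)>0$ such that, with $a_*$ as in
Eq.~\eqref{astar},
\begin{equation}
\label{cross}
\lim_{N\to\infty}\frac{[\cI_1]-Ni_1}{N^{1/3}}=
\begin{cases}
0,&0<\beta<1,\\
\kappa(\omega,1)\,a_*,&\beta=1,\\
+\infty,&1<\beta\le1+\varepsilon.
\end{cases}
\end{equation}
In the last case one even has $\liminf N^{-1}[\cI_1]>i_1$.
\end{theorem}

Equation~\eqref{cross} implies a crossing in the following sense. For a fixed
large size the rescaled curve is continuous in $\beta$ and positive near
$\beta=1$. Given any neighborhood of $\beta=1$, the curves for all sufficiently
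larger sizes must therefore meet it inside that neighborhood. By
Theorem~\ref{thm-renyi} the same holds for $([S_n(A)]-Ns_n)/\log N$ at
$\beta_c(\omega)$, and for $([\cI_n]-Ni_n)/\log N$ at $\beta=1/n$.

Below, $N$ is large, and $c,C>0$ are constants that are uniform over the
parameters under discussion.

\section{Moments of the booklet partition function}
\label{sec-moments}

\subsection{The annealed measure}

Let $Q(x)$ be the vector of entries above the diagonal of
$N^{-1}\sum_ix_ix_i^T$, and let $\eta(x)=|Q(x)-\bar q|$. By Eq.~\eqref{cov}, the
annealed probability measure $\pi(x)\propto[e^{\beta H(x)}]$ is proportional to
$\exp(N\beta^2|Q(x)|^2/2)$. Write $\mu_p=\prod_i\mu_{p,i}$. A
Hubbard-Stratonovich transformation gives
\begin{equation}
\label{mixture}
\pi=\int\mu_p\,\varpi(dp),\qquad\varpi(dp)\propto e^{Nf(p)}dp .
\end{equation}
On $\mathcal K$ we have $f_n-f(p)\asymp|p-\bar q|^2$. Laplace's method thus gives
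$\log[Z(\omega,n,\beta)]=Nf_n+O(1)$, and $\varpi$ has Gaussian tails on the scale
$N^{-1/2}$. Conditionally on $x$, the variable $p$ is Gaussian with mean $Q(x)$
and covariance $I/(N\beta^2)$. Hence
\begin{equation}
\label{pi}
\pi(\eta>y)\le Ce^{-cNy^2},\qquad
\pi(x)\le\mu_{\bar q}(x)\,e^{N\beta^2\eta(x)^2/2}.
\end{equation}
The second bound holds because its two sides are proportional and the right side
has total mass at least one.

We now keep $\pi$ fixed and switch on the disorder. For $0\le s\le\beta^2$ let
\begin{equation}
L_s=\sum_x\pi(x)\exp\Big(\sqrt s\,H(x)-\frac s2\,\cC(x,x)\Big).
\end{equation}
For one sheet this is the normalization used by Comets and Neveu~\cite{cn}. We
have $[L_s]=1$ and $L_{\beta^2}=Z(\omega,n,\beta)/[Z(\omega,n,\beta)]$. Until the
end of section~\ref{sec-critical}, $\langle\cdot\rangle$ is the Gibbs average
associated with $L_s$. For $\theta\ge0$ define
\begin{equation}
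\nu(F)=\nu_{s,\theta}(F)=\frac{[L_s^{-\theta}\langle F\rangle]}{[L_s^{-\theta}]}.
\end{equation}
Gaussian integration by parts yields
\begin{equation}
\label{flow}
\partial_s\log[L_s^{-\theta}]=\frac{\theta(\theta+1)}2\,
\nu_{s,\theta}\big(\cC(x^1,x^2)\big),\qquad
\partial_s[\log L_s]=-\frac12\,\nu_{s,0}\big(\cC(x^1,x^2)\big).
\end{equation}

\subsection{The second moment}

For $0<r\le1$, let $\cB_r$ be the event that at least one of $\eta(x^1)$,
$\eta(x^2)$, $R_{12}^2$, $\|\bR_{12}^\perp\|$ exceeds $r^2$.

\begin{lemma}
\label{lem-second}
There is $c_0>0$ such that, whenever $sm_2\le1+c_0r^2$,
\begin{equation}
\label{second}
\big[\min(1,L_s)^2\langle1_{\cB_r}\rangle\big]\le N^Ce^{-cNr^4}.
\end{equation}
If $sm_2\le1$, then $L_s\ge1/4$ with probability at least $N^{-C}$.
\end{lemma}

\begin{proof}
Newman's inequality~\cite{newman} states that in a zero-field Ising ferromagnet
with pair interactions, the mean of $e^{v\cdot\epsilon}$ is at most
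$e^{\mathrm{Var}(v\cdot\epsilon)/2}$ for every $v$ with nonnegative entries. By
the first Griffiths inequality, taking absolute values of the entries of $v$ can
only increase this mean. Thus
$\mu_{\bar q,i}(e^{v\cdot\epsilon})\le e^{\gamma|v|^2/2}$ for $i\in B$ and all
$v\in\mathbb R^n$.

Fix $y\le1$, a configuration $x^2$ with $\eta(x^2)\le y$, and a possible value
$\bP$ of $\bR_{12}$. Put $W=\bP/m_2$ and $w=e^TWe$. We bound the mean of
$\exp\sum_i(x_i^1)^TWx_i^2$ when $x^1$ has law $\mu_{\bar q}$. A site in $A$
contributes $\cosh(nw)\le\exp(n^2w^2/2-cw^4)$. For $B$ we use
$N^{-1}\sum_{i\in B}x_i^2(x_i^2)^T=(1-\omega)\Gamma+O(y)$. The logarithm of the
mean, divided by $N$, is at most
\begin{equation}
\omega\Big(\frac{n^2w^2}2-cw^4\Big)+\Big(\frac{(1-\omega)\gamma^2}2+Cy\Big)\|W\|^2
\le\frac{\|\bP\|^2}{2m_2}-c\,\mathcal D+Cy\|\bP\|^2,
\end{equation}
where $\mathcal D=(e^T\bP e)^4+\|\bP^\perp\|^2$. By Markov's inequality,
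\begin{equation}
\mu_{\bar q}(\bR_{12}=\bP)\le
\exp N\Big(-\frac{\|\bP\|^2}{2m_2}-c\,\mathcal D+Cy\|\bP\|^2\Big).
\end{equation}
Now $[L_s^2\langle F\rangle]=\pi^{\otimes2}(Fe^{s\cC(x^1,x^2)})$ and
$\|\bP\|^2\le C\sqrt{\mathcal D}$. Together with Eq.~\eqref{pi} this gives, for
$sm_2\le1+y$,
\begin{equation}
\label{pointwise}
\big[L_s^2\big\langle1\{\eta(x^1),\eta(x^2)\le y,\ \bR_{12}=\bP\}\big\rangle\big]
\le e^{N(Cy^2-c\mathcal D)}.
\end{equation}
There are at most $N^C$ values of $\bP$. Take $y=c_0r^2$ with $c_0$ small, and
sum over those with $\mathcal D\ge r^4$. The remaining part of $\cB_r$ is
controlled by $[L_s\langle1\{\eta>y\}\rangle]=\pi(\eta>y)$. This proves
Eq.~\eqref{second}.

For the last claim, restrict the sum defining $L_s$ to $\eta\le KN^{-1/2}$, with
$K$ a large constant. The restricted sum has mean at least $1/2$ by
Eq.~\eqref{pi}, and second moment at most $N^C$ by Eq.~\eqref{pointwise}. Apply
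the Paley-Zygmund inequality.
\end{proof}

\section{The booklet at the paramagnetic-glassy transition}
\label{sec-critical}

Assume $\lambda\le1$ until section~\ref{sec-unstable}, and put
$\delta=1-sm_2\in[0,1]$. For $0<\alpha<1/4$, let $\mathsf P(\alpha)$ be the
following statement:
\begin{quote}
With $r=N^{-\alpha}$, for each $\theta\ge0$ the probability
$\nu_{s,\theta}(\cB_r)$ decays faster than every power of $N$, uniformly in
$s\le\beta^2$.
\end{quote}
In the next two subsections we assume $\mathsf P(\alpha)$, and constants may
depend on $\alpha$ and $\theta$. We then prove $\mathsf P(\alpha)$ by iteration.

\subsection{The cavity equation}

Let $v=N^{-1/2}(e\cdot x_i)_{i\le N}$, so that $R_{ab}=v^a\cdot v^b$. Define
\begin{equation}
M=\langle vv^T\rangle,\qquad M_{12}=(v^1)^TMv^2,\qquad
\mathcal A\bP=\frac1N\sum_i\Gamma_i\bP\Gamma_i,\qquad\rho=r^2+|R_{12}|.
\end{equation}
Thus $M_{12}$ is the average of $R_{1a}R_{a2}$ over a fresh replica $a$. The map
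$\mathcal A$ is self-adjoint and $\mathcal A(ee^T)=m_2ee^T$. On the orthogonal
complement of $ee^T$ its norm is at most $(1-\omega)\gamma^2=m_2-\omega n^2$.

\begin{lemma}
\label{lem-cavity}
Let $F$ be a $C^1$ function of $(\bR_{ab})_{a<b\le k}$ that is positively
homogeneous of degree $d\in\{1,3\}$. Put
$Y=\sum_{a=3}^kR_{1a}R_{a2}-(k+\theta)M_{12}$. Then
\begin{equation}
\label{cavity}
\nu\big(F\,(\bR_{12}-s\mathcal A\bR_{12})\big)=s^2m_3\,\nu(FY)\,ee^T+\mathbf D_F
+O\big(r^2\nu(\rho^{d+1})+N^{-1}\nu(\rho^d)\big),
\end{equation}
where $\mathbf D_F=O(N^{-1}\nu(\rho^{d-1}))$. For $F=R_{12}$ one has
$e^T\mathbf D_Fe=(m_2+O(r))/N$.
\end{lemma}

\begin{proof}
Fix a site $i$ and write $\epsilon^a=x_i^a$. A superscript $-$ means that the
term of site $i$ is dropped from the overlaps. Define
$\mathbf D_F=N^{-1}\sum_i\nu((F-F^-)\epsilon^1(\epsilon^2)^T)$. It remains to
compute $\nu(g)$ for $g=F^-\epsilon^1(\epsilon^2)^T$ and to average over $i$.

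Multiply the couplings at site $i$ by $\sqrt\tau$, and their contribution to
$\cC(x,x)$ by $\tau$. Make this change in the numerator of $\nu$ only, and call
the result $\nu^\tau$. Put $T_{ab}=(\epsilon^a)^T\bR_{ab}^-\epsilon^b$. For any
function $u$ of $k$ replicas, integration by parts gives
\begin{equation}
\label{deriv}
\partial_\tau\nu^\tau(u)=s\,\nu^\tau\Big(u\Big\{\sum_{a<b\le k}T_{ab}
-(k+\theta)\sum_{a\le k}T_{a,k+1}
+\frac{(k+\theta)(k+\theta+1)}2\,T_{k+1,k+2}\Big\}\Big).
\end{equation}
The $T_{ab}$ are bounded, so $\nu^\tau(u)\le C\nu(u)$ for $u\ge0$. In error terms
we may therefore discard $\cB_r$ for every pair among the first $k+6$ replicas.
Let $\bar\rho=r^2+\max|R_{ab}|$, with the maximum over these pairs. Outside the
discarded event,
\begin{equation}
\|\bR_{ab}\|+\|\bR_{ab}^-\|\le C\bar\rho\le Cr,\qquad
|F-F^-|\le CN^{-1}\bar\rho^{\,d-1}.
\end{equation}
Also $\nu(\bar\rho^{\,j})\le C\nu(\rho^j)$. This gives the bound on
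$\mathbf D_F$.

At $\tau=0$, conditionally on the other sites, the $\epsilon^a$ are independent
with laws $\mu_{Q^-(x^a),i}$. These laws are even and have covariances
$\Gamma^a=\Gamma_i+O(r^2)$. A term of odd degree in some $\epsilon^a$ therefore
vanishes. Applying Eq.~\eqref{deriv} twice, we find at $\tau=0$
\begin{align}
\nu^0(g)&=0,\qquad
\partial_\tau\nu^\tau(g)=s\,\nu^0(F^-\Gamma^1\bR_{12}^-\Gamma^2),\\
\tfrac12\partial_\tau^2\nu^\tau(g)&=s^2\,
\nu^0\Big(F^-\Big\{\sum_{a=3}^k\Pi_a-(k+\theta)\Pi_{k+1}\Big\}\Big),
\end{align}
where
\begin{equation}
\Pi_a=\Gamma^1\bR_{1a}^-\Gamma^a\bR_{a2}^-\Gamma^2
=\gamma_i^3R_{1a}^-R_{a2}^-\,ee^T+O(r^2\bar\rho).
\end{equation}
The Taylor remainder is $O(\nu(\bar\rho^{\,d+3}))=O(r^2\nu(\rho^{d+1}))$.
Replacing $\Gamma^1,\Gamma^2$ by $\Gamma_i$ costs the same amount.

If $u$ does not involve site $i$, its first $\tau$-derivative vanishes at zero,
so $\nu^0(u)=\nu(u)+O(\nu(|u|\bar\rho^2))$. Hence $\nu^0$ can be replaced by
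$\nu$ within the same error. Removing the superscripts $-$ costs
$O(N^{-1}\nu(\rho^d))$. This proves Eq.~\eqref{cavity}.

For $F=R_{12}$ we have
$e^T\mathbf D_Fe=N^{-2}\sum_i\nu((e\cdot\epsilon^1)^2(e\cdot\epsilon^2)^2)$. By
Eq.~\eqref{deriv} the $i$-th summand is $\gamma_i^2+O(r)$.
\end{proof}

Write $X=\nu(R_{12}^2)$. Take $F=R_{12}$ and use
$\langle R_{12}M_{12}\rangle=\tr M^3\ge0$. This gives
\begin{equation}
\label{E1}
\delta X+(2+\theta)s^2m_3\,\nu(\tr M^3)=\frac{m_2}N+O\Big(\frac rN+r^2X+r^6\Big).
\end{equation}
Next take for $F$ an entry of $\bR_{12}^\perp$, read off the same entry of
Eq.~\eqref{cavity}, and sum over entries. Since $s(m_2-\omega n^2)\le1-c$, we get
\begin{equation}
\label{perp}
\nu(\|\bR_{12}^\perp\|^2)\le C\big(N^{-1}+r^2X+r^6\big).
\end{equation}

\subsection{Closing the equation at criticality}

At $\delta=0$, Eq.~\eqref{E1} controls only $\tr M^3$. To bound $X$ we need the
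following inequality, which holds for every probability measure on a bounded set
of vectors $v$.

\begin{lemma}
\label{lem-key}
$\langle|M_{12}|^{5/2}\rangle\le\langle M_{12}R_{12}^3\rangle$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the top eigenvalue of $M$, and put $K=\langle M_{12}^4\rangle$.
Since $\langle M_{12}^2\rangle=\tr M^4\ge\Lambda^4$, we have $\Lambda^8\le K$.
Let $T=\langle v^{\otimes4}\rangle$. As quadratic forms,
$0\le M^{\otimes4}\le\Lambda^3\,M\otimes I^{\otimes3}$. Therefore
\begin{equation}
K=T\cdot M^{\otimes4}T\le\Lambda^3\,T\cdot(M\otimes I^{\otimes3})T
=\Lambda^3\langle M_{12}R_{12}^3\rangle\le K^{3/8}\langle M_{12}R_{12}^3\rangle.
\end{equation}
Finally $\langle|M_{12}|^{5/2}\rangle\le K^{5/8}$ by Jensen's inequality.
\end{proof}

Let $U=\nu(|R_{13}R_{23}|^{5/2})$. Conditioning on the third replica gives
\begin{equation}
\label{Ulower}
U\ge\nu\big(\langle|R_{12}|^{5/2}\rangle^2\big)
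\ge\nu\big(\langle R_{12}^2\rangle^{5/2}\big)\ge X^{5/2}.
\end{equation}

\begin{lemma}
\label{lem-close}
Put $E=N^{-1}(X+r^4)+r^2\nu(R_{12}^4)+r^{10}$. Then
\begin{equation}
\label{close}
\delta\,\nu(R_{12}^4)\le CE,\qquad U\le C\big(N^{-5/3}+r^7\big).
\end{equation}
\end{lemma}

\begin{proof}
For $d=3$, the $ee^T$ component of Eq.~\eqref{cavity} reads
\begin{equation}
\delta\,\nu(FR_{12})=s^2m_3\,\nu(FY)+O(E).
\end{equation}
The first test function is $F=R_{12}^3$, with $k=2$. It gives
\begin{equation}
\label{test1}
\delta\,\nu(R_{12}^4)+(2+\theta)s^2m_3\,\nu(M_{12}R_{12}^3)=O(E).
\end{equation}
Both terms are nonnegative, which proves the first claim. If $\delta\ge1/2$, it
follows that $U\le C\nu(R_{12}^4)\le CE$.

Suppose $\delta\le1/2$, so that $s\ge c$. By Eq.~\eqref{test1} and
Lemma~\ref{lem-key}, $\nu(|M_{12}|^{5/2})\le CE$. The second test function is
$F=R_{13}R_{23}|R_{13}R_{23}|^{1/2}$, with $k=3$. It gives
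\begin{equation}
s^2m_3\,U=(3+\theta)s^2m_3\,\nu(FM_{12})+\delta\,\nu(FR_{12})+O(E).
\end{equation}
By H\"older's inequality $|\nu(FM_{12})|\le CU^{3/5}E^{2/5}$ and
$|\nu(FR_{12})|\le\nu(R_{12}^4)$. So $U\le CE$ in this case too.

By $\mathsf P(\alpha)$ and Eq.~\eqref{Ulower},
$\nu(R_{12}^4)\le r^{3/2}U^{1/2}+r^8$. Young's inequality gives
$N^{-1}r^4\le N^{-5/3}+r^{10}$. Hence
\begin{equation}
U\le C\big(N^{-1}U^{2/5}+r^{7/2}U^{1/2}+N^{-5/3}+r^{10}\big),
\end{equation}
and the second claim follows.
\end{proof}

\subsection{Removing the assumption}

\begin{lemma}
\label{lem-boot}
$\mathsf P(\alpha)$ holds for every $0<\alpha<1/4$.
\end{lemma}

\begin{proof}
Suppose that for some $0<a<1$,
\begin{equation}
\label{negmom}
\log[L_s^{-\theta}]\le C_\theta N^a\qquad
\text{for all }\theta\ge0\text{ and }s\le\beta^2.
\end{equation}
By Jensen's inequality $[L_s^{-\theta}]\ge1$. Splitting according to whether
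$L_s<e^{-K}$, we get for $K>0$
\begin{equation}
\nu(\cB_r)\le e^{-K}[L_s^{-\theta-1}]
+e^{(\theta+2)K}\big[\min(1,L_s)^2\langle1_{\cB_r}\rangle\big].
\end{equation}
Take for $K$ a small multiple of $Nr^4$ and use Lemma~\ref{lem-second}. This
shows that Eq.~\eqref{negmom} implies $\mathsf P(\alpha)$ for all
$\alpha<(1-a)/4$.

To start the iteration we use a convexity argument of
Talagrand~\cite{talagrand}. Apply Lemma~\ref{lem-second} with $r=N^{-1/5}$. It
gives a set $\mathcal G$ of disorder realizations, of probability at least
$N^{-C}$, on which $L_s\ge1/4$ and $\langle\|\bR_{12}\|^2\rangle\le CN^{-2/5}$.
As a function of the standard Gaussians $\sqrt NJ_{ij}$, $\log L_s$ is convex.
Its squared gradient is $s\langle\cC(x^1,x^2)\rangle$, which is at most
$CN^{3/5}$ on $\mathcal G$. Hence, for every realization,
\begin{equation}
\log L_s\ge-\log4-CN^{3/10}\,\mathrm{dist}(\,\cdot\,,\mathcal G).
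\end{equation}
By Gaussian concentration the distance has mean $O(\sqrt{\log N})$ and
sub-Gaussian fluctuations of order one. This proves Eq.~\eqref{negmom} with
$a=3/5$.

Now assume $\mathsf P(\alpha)$, and let $K$ be a large constant. For
$\delta\ge Kr^2$, Eq.~\eqref{E1} gives $X\le C(N^{-1}+r^6)/\delta$. For
$\delta\le Kr^2$, Eqs.~\eqref{Ulower} and~\eqref{close} give
$X\le C(N^{-2/3}+r^{14/5})$. Insert these bounds and Eq.~\eqref{perp} into
Eq.~\eqref{flow}. Since $N^{1/3}r^2\le1+Nr^6$, integration yields
\begin{equation}
\log[L_s^{-\theta}]\le C_\theta\big(1+Nr^{24/5}\big)\log N.
\end{equation}
Thus $\mathsf P(\alpha)$ implies $\mathsf P(\alpha')$ for every
$\alpha'<\min(1/4,6\alpha/5)$. Any exponent below $1/4$ is reached in finitely
many steps.
\end{proof}

\subsection{The free energy for $\lambda\le1$}

Take $\theta=0$ and $r=N^{-6/25}$, so that $r^7\le N^{-5/3}$. Then
$U\le CN^{-5/3}$. Equations~\eqref{Ulower} and~\eqref{perp}, together with
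$\nu(R_{12}^4)\le r^2X+r^8$, give
\begin{equation}
\label{final}
X\le CN^{-2/3},\qquad
[\langle R_{12}^2\rangle^{3/2}]+\nu(R_{12}^4)+\nu(\|\bR_{12}^\perp\|^2)\le\frac CN.
\end{equation}
Equation~\eqref{E1} becomes
\begin{equation}
\label{E2}
\delta X+2s^2m_3\,[\tr M^3]=\frac{m_2}N+O(N^{-9/8}).
\end{equation}
In particular $X\le C/(N\delta)$, which completes the upper bound in
Eq.~\eqref{bookchi}.

For the lower bound, note that $\tr M^2=\langle R_{12}^2\rangle$. By H\"older's
inequality and Eq.~\eqref{Ulower},
\begin{equation}
[\tr M^3]\le[\langle R_{12}^2\rangle^{3/2}]\le X^{2/3}U^{1/3}\le CX^{2/3}N^{-5/9}.
\end{equation}
One of the two terms on the left of Eq.~\eqref{E2} is at least $c/N$. Hence
$NX\ge c\min(\delta^{-1},N^{1/3})$, and Eq.~\eqref{bookchi} follows.

For $\delta\ge N^{-1/3}$ we have $r^2=o(\delta)$, so Eq.~\eqref{close} gives
$\nu(R_{12}^4)\le C(X+r^4)/(N\delta)$. Therefore
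\begin{equation}
[\tr M^3]\le\nu(R_{12}^4)^{3/4}\le C(N\delta)^{-3/2}+CN^{-9/8}.
\end{equation}
By Eq.~\eqref{E2}, in this range
\begin{equation}
NX=\frac{m_2}\delta\Big\{1+O\big((N\delta^3)^{-1/2}+N^{-1/8}\big)\Big\}.
\end{equation}
The error terms have bounded integrals over $N^{-1/3}\le\delta\le1$. The integral
of $NX$ over $\delta\le N^{-1/3}$ is bounded by Eq.~\eqref{final}. Now
Eq.~\eqref{flow} gives
\begin{equation}
[\log L_{\beta^2}]=-\frac1{4m_2}\int_{1-\lambda}^1NX\,d\delta+O(1)
=\frac14\log\big(1-\lambda+N^{-1/3}\big)+O(1).
\end{equation}
This proves Eq.~\eqref{bookF}.

\subsection{The instability for $\lambda>1$}
\label{sec-unstable}

We use the replica-symmetric case of Guerra's interpolation~\cite{guerra}. Let
$z_i$ be independent standard Gaussians and let $b>0$ be small. Put
\begin{equation}
K_\tau(x)=\sqrt\tau\,\beta H(x)+\sqrt{1-\tau}\,b\sum_iz_i\,e\cdot x_i,\qquad
\varphi(\tau)=\E\log\sum_x\pi(x)\,e^{K_\tau(x)-\mathrm{Var}K_\tau(x)/2}.
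\end{equation}
Integration by parts gives
\begin{equation}
\varphi'(\tau)=\frac N4\,\E\big\langle2b^2R_{12}-\beta^2\|\bR_{12}\|^2\big\rangle+O(1)
\le\frac{Nb^4}{4\beta^2}+O(1).
\end{equation}
By Eq.~\eqref{mixture},
\begin{equation}
\varphi(0)=\E\log\int e^{\sum_i\psi_i(p)}\varpi(dp),\qquad
\psi_i(p)=\log\mu_{p,i}\big(e^{bz_i\,e\cdot\epsilon-b^2(e\cdot\epsilon)^2/2}\big).
\end{equation}
The variable $e^{\psi_i}$ has mean one. Since $\mu_{p,i}$ is even, its variance
is $\frac12b^4\mu_{p,i}((e\cdot\epsilon)^2)^2+O(b^8)$. Expanding the logarithm,
we get uniformly in $p$
\begin{equation}
\frac1N\sum_i\E\psi_i(p)\le-\frac{b^4}4\big(m_2-C|p-\bar q|\big)+Cb^6.
\end{equation}
The $\psi_i$ are uniformly Lipschitz in $p$ and bounded by $C(1+|z_i|)$. Hence
large $p$ is negligible, and the law of large numbers holds uniformly for bounded
$p$. Using $f(p)\le f_n-c|p-\bar q|^2$ and maximizing over $p$, we obtain
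$\varphi(0)/N\le-b^4m_2/4+Cb^6+o(1)$. Thus
\begin{equation}
\frac1N[\log L_{\beta^2}]\le\frac{b^4}{4\beta^2}(1-\lambda)+Cb^6+o(1).
\end{equation}
For $\lambda>1$ and small $b$ the limit is negative. This completes the proof of
Theorem~\ref{thm-book}.

\section{The R\'enyi entropies and their mutual information}
\label{sec-renyi}

The ordinary S-K model at inverse temperature $\beta$ is the booklet with $n=2$
and $\omega=1$ at inverse temperature $\beta/2$. For this booklet
$\lambda=\beta^2$, and $R_{12}$ is twice the ordinary overlap. Put
$\phi_N=\log[Z(\beta)]-[\log Z(\beta)]$. For $\beta_0\le\beta\le1$,
Theorem~\ref{thm-book} gives
\begin{equation}
\label{SK}
\phi_N=-\tfrac14\log\big(1-\beta^2+N^{-1/3}\big)+O(1),\qquad
\chi_N\asymp\big(1-\beta^2+N^{-1/3}\big)^{-1},
\end{equation}
in agreement with Refs.~\onlinecite{alr,dh1}.

\begin{proof}[Proof of Theorem~\ref{thm-renyi}]
Since $\beta_c(\omega)<1$, we have $[\log Z(\beta)]=N(\log2+\beta^2/4)+O(1)$ up
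to and slightly beyond $\beta_c(\omega)$. All these points are regular. Part (a)
follows from Eq.~\eqref{SZ} and Theorem~\ref{thm-book}.

For (b), take $\beta$ up to and slightly beyond $1/n$. Then
$\beta^2\binom n2<1$, so every ratio gives a regular point. For the ratios
$\omega$ and $1-\omega$ we have $m_2<n^2$, so $\lambda$ stays away from $1$. The
corrections to $[S_n(A)]$ and $[S_n(B)]$ are therefore bounded. For the ratio $1$
we have $\lambda=n^2\beta^2$. Apply Theorem~\ref{thm-book} to $S_n(A\cup B)$,
which enters $\cI_n$ with a minus sign.
\end{proof}

\section{The Shannon mutual information}
\label{sec-shannon}

We work directly at $n=1$ and add one spin at a time. Fix $0<\omega_0<1$ and
$\beta_1>1$ with $\beta_1^2(1-\omega_0)<1$. Constants are uniform for
$\omega\in[\omega_0,1]$ and $\beta\in[\beta_0,\beta_1]$. In this section
$q=q_1(\omega)$, $y=\beta^2q$ and $t=t_1(y)$.

Draw $\sigma_A$ from $p_A$. \emph{Sheets}, labeled $1,2,\dots$, are independent
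samples from the Gibbs measure conditioned on $\sigma_A$. \emph{Free replicas},
labeled $b,b',\dots$, are independent samples from the unconditioned measure. Now
$\nu$ is the average over all of these and over the disorder, and
$R_{uv}=N^{-1}\sigma^u\cdot\sigma^v$. For $u\ne v$ define the \emph{edge}
\begin{equation}
\Delta_{uv}=\begin{cases}R_{uv}-q,&u\text{ and }v\text{ are both sheets},\\
R_{uv},&\text{otherwise}.\end{cases}
\end{equation}
We call an edge of the first kind \emph{internal}. Every other edge has the same
law as $R_{bb'}$. Set
\begin{equation}
X=\nu(R_{bb'}^2)=\frac{\chi_N}N,\qquad V=\nu(\Delta_{12}^2),\qquad
\cE=\frac1N+[\langle R_{bb'}^2\rangle^{3/2}]+\nu(R_{bb'}^4).
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem-conc}
For every $\eta>0$ there are $\varepsilon,c,C>0$ such that, for
$\omega\ge\omega_0$ and $\beta_0\le\beta\le1+\varepsilon$,
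\begin{equation}
\nu(|\Delta_{12}|>\eta)+\nu(|R_{bb'}|>\eta)\le Ce^{-cN}.
\end{equation}
\end{lemma}

\subsection{The cavity expansion}

Assume $N\in B$ and write $\epsilon=\sigma_N$. Let $G$ be the Gibbs measure of
the first $N-1$ spins, and $G_A$ its conditional law given $\sigma_A$. The cavity
field is $g(\sigma)=\beta\sum_{j<N}J_{jN}\sigma_j$. For a centered Gaussian $\xi$
write ${:}e^\xi{:}=e^{\xi-\mathrm{Var}\,\xi/2}$. For $0\le\tau\le1$, give sheets
and free replicas the weights
\begin{equation}
w^{\rm s}(\sigma,\epsilon)={:}e^{\epsilon(\sqrt\tau g(\sigma)+\sqrt{(1-\tau)y}\,z)}{:}\,,
\qquad
w^{\rm f}(\sigma,\epsilon)={:}e^{\epsilon\sqrt\tau g(\sigma)}{:}\,,
\end{equation}
where $z$ is an independent standard Gaussian. Define
\begin{equation}
U_\pm=\tfrac12G_A\big(w^{\rm s}(\cdot,\pm1)\big),\qquad W=U_++U_-,\qquad
D=\tfrac12\sum_\epsilon G\big(w^{\rm f}(\cdot,\epsilon)\big).
\end{equation}
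Let $\E_0$ average over the disorder, over $z$, over $\sigma_A$ and the replicas
drawn from $G$ and $G_A$, and over independent uniform signs $\epsilon_u$. For a
function $F$ of finitely many replicas put
\begin{equation}
\cT_\tau(\psi,F)=\E_0\Big(\psi(U_+,U_-,D)\,F\prod_uw_u\Big).
\end{equation}
If $F$ involves $k$ sheets and $l$ free replicas, then
$\nu(F)=\cT_1(W^{1-k}D^{-1-l},F)$. We also use
\begin{equation}
\psi_\varphi=\frac WD\,\varphi\Big(\frac12\log\frac{U_+}{U_-}\Big).
\end{equation}
For $\varphi=\tanh^2$, $\cT_1(\psi_\varphi,1)$ equals
$\nu(\sigma_N^1\sigma_N^2)$. For $\varphi(\xi)=\log2\cosh\xi-\xi\tanh\xi$, it
equals the conditional entropy $[S_1(\sigma_N|\sigma_A)]$. At $\tau=0$ its value
is
\begin{equation}
\bar\varphi(y)=e^{-y/2}\,\E\big(\cosh(\sqrt y\,z)\,\varphi(\sqrt y\,z)\big),
\end{equation}
which is $t_1(y)$ and $h(y)$ in the two cases.

For normalized exponentials $w_j={:}e^{\xi_j}{:}$ of Gaussians with covariance
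$K(\tau)$, integration by parts takes the form
\begin{equation}
\label{wick}
\partial_\tau\E\Psi(w)=\frac12\sum_{j,j'}K'_{jj'}(\tau)\,
\E\big(w_jw_{j'}\,\partial_j\partial_{j'}\Psi\big).
\end{equation}
Thus $\partial_\tau\cT_\tau(\psi,F)$ is a finite sum of terms of the same type,
each with one extra factor $\beta^2\epsilon_u\epsilon_v\Delta_{uv}^-$. As before,
the superscript $-$ omits the cavity site. Each of $u,v$ is either an existing
replica or a new one created by differentiating $\psi$. A derivative in $U_\pm$
creates a sheet with $\epsilon=\pm1$, and a derivative in $D$ creates a free
replica. We record three consequences.

(i) By Jensen's inequality, $U_\pm$, $D$ and the weights have bounded positive
and negative moments of every order with respect to $(g,z)$. The derivatives of
our functions $\psi$ grow at most polynomially in these variables and their
inverses. So the average of $|\psi|\prod_uw_u$ over $(g,z)$ is bounded, and the
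same holds for each derivative of $\psi$. For $\psi=W^{1-k}D^{-1-l}$ it is also
bounded below. Hence $\E_0F\le C\nu(F)$ for $F\ge0$, and a Taylor remainder of
order $j$ is $O(\nu(|F|\max|\Delta^-_{uv}|^j))$.

(ii) At $\tau=0$ the weights do not depend on $\sigma$. Suppose $F$ is a function
of the signs times a monomial in the edges $\Delta^-$. Then the $j$-th Taylor
coefficient is a combination of $\E_0$-averages of that monomial times $j$
further edges. Its coefficients are bounded and do not depend on $G$. Since $G$
is even, such an average vanishes unless every free replica has even degree.

(iii) A monomial with three edges has $\E_0$-average $O(\cE+V)$, and so does the
absolute value of a monomial with four edges. For four edges this is H\"older's
inequality. If one of three edges is internal, use
$|\Delta_{12}\Delta'\Delta''|\le\Delta_{12}^2+\Delta'^4+\Delta''^4$. Otherwise,
by (ii), the edges form a triangle of free replicas or a path
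sheet--free--free--sheet, whose ends may coincide. Put
$M=N^{-1}G(\sigma\sigma^T)$. For fixed disorder, the average of either shape lies
between $0$ and $\tr M^3\le(\tr M^2)^{3/2}$. By the lower bound in (i),
$\tr M^2\le C\,\E_g\langle(R_{bb'}^-)^2\rangle$. Jensen's inequality now bounds
the average by $C\cE$.

It follows that if $F$ is one internal edge, or a monomial with two edges, then
\begin{equation}
\label{convert}
\E_0F^-=\nu(F)+O(\cE+V).
\end{equation}

\subsection{Fluctuations between the sheets}

\begin{lemma}
\label{lem-sheets}
There is $\varepsilon>0$ such that, for $\omega\ge\omega_0$ and
$\beta_0\le\beta\le1+\varepsilon$,
\begin{equation}
V=O(\cE),\qquad\nu(R_{1b}R_{2b})=X+O(\cE).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\E$ be the law of the cavity signs of the sheets at $\tau=0$. Under it,
$z$ is tilted by $W$, and given $z$ the signs are independent with mean
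$m=\tanh(\sqrt y\,z)$. We have $\bar\E m^2=t$.

Let $F$ be a linear combination of internal edges among $k$ sheets. Let $\xi$ be
a function of their signs with $\bar\E\xi=0$. In the first-order expansion only
internal edges survive, by (ii). Differentiating $W^{1-k}$, we find
\begin{equation}
\label{first}
\nu(\xi F)=\beta^2\sum_{u<v}a_{uv}\,\bar\E(\xi\epsilon_u\epsilon_v)\,
\nu(F\Delta_{uv})+O(\cE_1),\qquad
\cE_1=\frac1N+\nu(|\Delta_{12}|^3)+\sqrt{V\cE}.
\end{equation}
Here $a_{uv}=1$ for $v\le k$, $a_{u,k+1}=1-k$ for $u\le k$,
$a_{k+1,k+2}=k(k-1)/2$, and the other coefficients vanish. The term $\cE_1$
bounds the remainder $\nu(|F|\max|\Delta_{uv}|^2)$. By another first-order
expansion, it also bounds the cost of replacing $\E_0(F^-\Delta_{uv}^-)$ by
$\nu(F\Delta_{uv})$.

First take $F=\Delta_{13}-\Delta_{23}$ and
$\xi=(\epsilon_1-\epsilon_2)\epsilon_3$, and put $V'=\nu(F^2)$. Symmetry among the
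sites of $B$ gives $V'=(1-\omega)\nu(\xi F)$. Thus
\begin{equation}
V'=\beta^2(1-\omega)\Big\{(1-t)V'
-2\,\bar\E(m^2-m^4)\,\nu\big(F(\Delta_{14}-\Delta_{24})\big)\Big\}+O(\cE_1).
\end{equation}
The last average is nonnegative, because given sheets $1$ and $2$ it is a square.
Since $\beta^2(1-\omega)\le1-c$, we get $V'=O(\cE_1)$. By the triangle
inequality, $\nu((\Delta_{12}-\Delta_{uv})^2)\le4V'$ for every internal edge.
Hence $\nu(\Delta_{12}\Delta_{uv})=V+O(\cE_1)$.

Next take $F=\Delta_{12}$ and $\xi=\epsilon_1\epsilon_2-t$, so that
$V=(1-\omega)\nu(\xi F)$. The numbers $a_{uv}\bar\E(\xi\epsilon_u\epsilon_v)$ add
up to
\begin{equation}
(1-t^2)-2(t-t^2)+(\bar\E m^4-t^2)=\bar\E(1-m^2)^2\le1.
\end{equation}
Hence $V\le C\cE_1$, with $C$ uniform for $\beta\le\beta_1$. By
Lemma~\ref{lem-conc}, $\nu(|\Delta_{12}|^3)\le\eta V+O(e^{-cN})$. Choosing $\eta$
small, and then $\varepsilon$, gives $V=O(\cE)$.

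Finally let $F=R_{1b}-R_{2b}$. Then
$\nu(F^2)=(1-\omega)\nu((\epsilon_1-\epsilon_2)\epsilon_bF)$. The term of order
zero vanishes. At first order only the edges $1b$ and $2b$ have nonzero
coefficients, namely $\pm\beta^2(1-t)$. The second-order term and the remainder
are $O(\cE)$ by (iii). Using Eq.~\eqref{convert},
\begin{equation}
\nu(F^2)=\beta^2(1-\omega)(1-t)\,\nu(F^2)+O(\cE).
\end{equation}
So $\nu(F^2)=2X-2\nu(R_{1b}R_{2b})$ is $O(\cE)$.
\end{proof}

\subsection{The entropy of one more spin}

\begin{lemma}
\label{lem-one}
In the range of Lemma~\ref{lem-sheets},
\begin{equation}
[S_1(\sigma_N|\sigma_A)]=h(\beta^2q_1)+\frac{\beta^4}2\,
\frac{\partial q_1}{\partial\omega}\,X+O(\cE).
\end{equation}
\end{lemma}

\begin{proof}
Expand $\cT_\tau(\psi_\varphi,1)$ to third order. The third-order term and the
remainder are $O(\cE)$ by (iii). At first order only an internal edge survives.
At second order, two internal edges contribute $O(\cE)$. The other surviving
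monomials are $R_{bb'}^2$, $R_{1b}^2$ and $R_{1b}R_{2b}$. Each has average
$X+O(\cE)$, by Eq.~\eqref{convert} and Lemma~\ref{lem-sheets}. Thus
\begin{equation}
\cT_1(\psi_\varphi,1)=\bar\varphi(y)+c_1\beta^2\nu(\Delta_{12})+c_2\beta^4X+O(\cE).
\end{equation}
The numbers $c_1,c_2$ are determined by Eq.~\eqref{wick} and by the weights at
$\tau=0$. We can therefore read them off from simpler Gaussian fields.

First let the sheets feel a single field of variance $y+\tau a$, with $a>0$
small, and let the free replicas feel none. Then $\cT_1=\bar\varphi(y+a)$, so
$c_1=\bar\varphi'(y)$.

Next let $Y$ be a centered Gaussian of variance $a<y$. Let the sheets feel
$\sqrt{y-\tau a}\,z+\sqrt\tau Y$, and let a free replica feel $\pm\sqrt\tau Y$
with a uniform sign. The internal edges now vanish, and $\beta^4$ times each of
the three monomials is replaced by $a^2$. So
$\cT_1=\bar\varphi(y)+c_2a^2+O(a^3)$. On the other hand $\cT_1=\E(\Phi(\xi)/D)$,
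where
\begin{equation}
\xi=\sqrt{y-a}\,z+Y,\qquad\Phi(\xi)=e^{-y/2}\varphi(\xi)\cosh\xi,\qquad
D=e^{-a/2}\cosh Y.
\end{equation}
Write $1/D=1-(D-1)+(D-1)^2-(D-1)^3/D$. The last term contributes $O(a^3)$.
Gaussian shifts give
\begin{equation}
\E\big(\Phi\,(D-1)\big)=\tfrac12a^2\,\E\Phi''+O(a^3),\qquad
\E\big(\Phi\,(D-1)^2\big)=\tfrac12a^2\,\E\Phi+O(a^3).
\end{equation}
Hence $c_2=-\frac12\E(\Phi''-\Phi)=-\bar\varphi'(y)$.

We have shown that
\begin{equation}
\cT_1(\psi_\varphi,1)=\bar\varphi(y)+\bar\varphi'(y)\,\zeta+O(\cE),\qquad
\zeta=\beta^2\nu(\Delta_{12})-\beta^4X.
\end{equation}
For $\varphi=\tanh^2$ this gives
$\nu(\Delta_{12})=(1-\omega)t_1'(y)\zeta+O(\cE)$. Solving for $\zeta$, and
differentiating the equation that defines $q_1$, we get
\begin{equation}
\zeta=-\frac{\beta^4X}{1-\beta^2(1-\omega)t_1'(y)}+O(\cE),\qquad
\frac{\partial q_1}{\partial\omega}=\frac{1-t}{1-\beta^2(1-\omega)t_1'(y)}.
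\end{equation}
Now take the second choice of $\varphi$ and use $h'(y)=-(1-t)/2$.
\end{proof}

\subsection{The volume-law correction and the crossing}

\begin{proof}[Proof of Theorem~\ref{thm-shannon}]
Take $\omega_0=\min(\omega,1-\omega)$. By the chain rule and the symmetry among
sites, $[S_1(A\cup B)-S_1(A)]$ is the sum of the quantities in
Lemma~\ref{lem-one} over the ratios $k/N$ with $N_A\le k<N$. Replacing the sums
by integrals costs $O(1)$. Differentiation in $\omega$ and Eq.~\eqref{immse} show
that
\begin{equation}
\int_\omega^1h\big(\beta^2q_1(\omega')\big)\,d\omega'
=(1-\omega)h(\beta^2q_1)-\frac{\beta^2}4(1-q_1)^2.
\end{equation}
Integration by parts gives $[\langle H\rangle]=\beta(N-\chi_N)/2$, and so
\begin{equation}
[S_1(A\cup B)]=N\Big(\log2-\frac{\beta^2}4\Big)+\frac{\beta^2}2\chi_N-\phi_N+O(1).
\end{equation}
Combining these formulas, we obtain for $\beta_0\le\beta\le1+\varepsilon$
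\begin{equation}
\label{master}
[S_1(A)]=Ns_1+\frac{\beta^2}2\big\{1-\beta^2(1-q_1)\big\}\chi_N-\phi_N+O(N\cE).
\end{equation}
The same formula holds for $B$ and for $A\cup B$.

For $\beta\le1$, Eq.~\eqref{final} gives $N\cE=O(1)$, and Eq.~\eqref{SK} gives
$(1-\beta^2)\chi_N=O(1)$. This proves (a). With Eqs.~\eqref{SK}
and~\eqref{astar} it also proves the first two cases of (b).

For $\beta>1$ we use a theorem of Auffinger and Chen~\cite{ac}: the limit of
$N^{-1}[\log Z(\beta)]$ is a concave function of $\beta^2$. It is also convex in
$\beta$, and hence differentiable. By convexity the finite-size derivatives
converge. So $\phi=\lim\phi_N/N$ is convex in $\beta^2$, and $\chi_N/N$ tends to
$X_\infty=4\,\partial\phi/\partial(\beta^2)$. By Theorem~\ref{thm-book}, $\phi$
vanishes at $\beta=1$ and is positive for $\beta>1$. Therefore
\begin{equation}
0<\phi\le\tfrac14(\beta^2-1)X_\infty.
\end{equation}
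Given $\eta\in(0,1)$, Lemma~\ref{lem-conc} gives $\cE\le2\eta X+o(1)$ once
$\varepsilon$ is small. By Eq.~\eqref{master}, the coefficient of $\chi_N$ in
$[\cI_1]$ tends to $\kappa(\omega,1)>0$ as $\beta\to1$. Choosing $\eta$ and then
$\varepsilon$ small, we conclude that
\begin{equation}
\liminf_{N\to\infty}\frac{[\cI_1]}N-i_1\ge\tfrac12\kappa(\omega,1)X_\infty>0
\qquad(1<\beta\le1+\varepsilon).
\end{equation}
This is the third case of (b).
\end{proof}

\section{Summary and Conclusions}
\label{sec-concl}

The question of Alba, Inglis and Pollet has a positive answer. Their critical
line for two sheets is exact, and along it the second R\'enyi entropy carries the
correction $\frac1{12}\log N$. The same holds for $n$ sheets, with a factor
$1/(n-1)$, when $\omega>\omega_n$. The Shannon mutual information has a much
larger correction, which measures the spin-glass susceptibility. All these terms
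disappear when one divides by $N$. They produce crossings after the volume term
has been subtracted.

We have not determined the corrections inside the glassy phase or in the
low-temperature half of the critical window. We have also not treated noninteger
$n$, or the points with $n\ge3$ at which the annealed saddle point is degenerate
or not unique. Finally, Eq.~\eqref{bookchi} fixes only the order of the critical
susceptibility of the booklet. It is natural to ask whether its rescaled overlap
has the same limit law as that of a single sheet~\cite{dh2}.

\appendix

\section{Concentration of the overlaps}

We prove Lemma~\ref{lem-conc}. We may assume $\eta\le\omega_0$. Let
$L=Z(\beta)/[Z(\beta)]$. Suppose that $0\le Y\le1$ and
$[\min(1,L)^2Y]\le Ce^{-cN}$. Then
\begin{equation}
[Y]\le\mathbb P(L<e^{-cN/4})+Ce^{-cN/2}.
\end{equation}
Since $\partial\phi_N/\partial(\beta^2)\le N/4$, Eq.~\eqref{SK} gives
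$\phi_N\le cN/8$ for $\beta\le1+\varepsilon$, if $\varepsilon$ is small. By
Gaussian concentration of $\log L$, the average $[Y]$ is then exponentially
small. For $Y=\langle1\{|R_{bb'}|>\eta\}\rangle$ the hypothesis follows from
Lemma~\ref{lem-second}. It remains to show that
$[L\langle1\{|\Delta_{12}|>\eta\}\rangle]\le Ce^{-cN}$ for $\beta\le\beta_1$.

For this we follow the approach of El Alaoui and Krzakala~\cite{ek}. A gauge
transformation sets all spins of the first sheet to $+1$. The factor $L$ then
shifts each coupling by $\beta/N$. The quantity to be bounded becomes the mean
Gibbs probability of $|m-q|>\eta$, where $m=N^{-1}\sum_i\sigma_i$, for the weight
\begin{equation}
\exp\big(\beta H(\sigma)+\tfrac12\beta^2Nm^2\big),\qquad\sigma_i=1\text{ for }i\in A.
\end{equation}
For $p\ge0$, interpolate with the exponent
\begin{equation}
\sqrt\tau\,\beta H(\sigma)+\tfrac12\tau\beta^2Nm^2
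+\beta\sqrt{(1-\tau)p}\,\sum_iz_i\sigma_i+(1-\tau)\beta^2pNm.
\end{equation}
With or without a constraint on $m$, the $\tau$-derivative of the mean log
partition function per spin is
\begin{equation}
\frac{\beta^2}4(1-2p-p^2)-\frac{\beta^2}4\E\langle(R_{12}-p)^2\rangle
+\frac{\beta^2}2\E\langle(m-p)^2\rangle.
\end{equation}
The first term, added to the unconstrained value at $\tau=0$, equals
\begin{equation}
\Psi(p)=\frac{\beta^2}2-\frac{\beta^2}4(1-p)^2+(1-\omega)h(\beta^2p).
\end{equation}
By Eq.~\eqref{immse}, $\Psi'(p)=\frac12\beta^2\{\omega+(1-\omega)t_1(\beta^2p)-p\}$.
Thus $\Psi''\le-c$, and $\Psi$ is maximal at $q$.

Without a constraint, $R_{12}$ and $m$ have the same averaged law, by the
Nishimori identity~\cite{nishimori}. Taking $p=q$, the mean log partition function
per spin is at least $\Psi(q)$. If $m$ is constrained to a value $p\ge0$, it is at
most $\Psi(p)$. If $m$ is constrained to a negative value, the annealed bound
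shows that it is at most
\begin{equation}
\frac{\beta^2}4+\frac{\beta^2m^2}2+(1-\omega)\log2-\frac{(m-\omega)^2}{2(1-\omega)}
\le\Psi(0).
\end{equation}
Since $q\ge\omega_0\ge\eta$, every value of $m$ with $|m-q|>\eta$ loses at least
$c\eta^2$ per spin. There are at most $N+1$ values. Gaussian concentration of
each log partition function and a union bound finish the proof.

\end{document}
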